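# Input Noise Drives a Discontinuous Neural Network to the Center of Its Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discontinuous neural network of Arts et al. solves non-negative least squares problems with integrators that stop at zero. With fewer measurements than neurons, its equilibria can form a polytope, and its limit depends on the initial state. This paper asks which equilibrium is chosen when the input fluctuates in time. We show that white input noise of any intensity $\sigma>0$ erases the initial state, yet does not spread the state over the polytope. For small $\sigma$, the state settles where its smallest entry, suitably weighted, is as large as possible. This center is unique for every matrix in general position, and the long-run average finds it up to an error $O(\sigma^2\log(1/\sigma))$. We also determine the route: on the clock $\sigma\sqrt{\log t}$, the state follows a deterministic sweeping process. Two applications are given. The noisy network separates a sparse mixture from a flat background of unknown strength, and it resolves spikes that the noiseless network leaves blurred.

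## I. Introduction

Non-negativity is a strong prior in signal recovery. A sparse non-negative vector can be the only non-negative solution of an underdetermined linear system, in which case non-negative least squares (NNLS) recovers it without regularization [2]–[4]. From the circuitry of the olfactory bulb, Arts et al. [1] derived a neural network that exploits this. Its integrators cannot become negative, and its equilibria are the NNLS solutions.

In the stability analysis and the experiments of [1], the input is constant: measurement noise is drawn once and then frozen. If the NNLS solution is not unique, the network stops at an equilibrium that depends on its initial state. A physical sensor, however, keeps fluctuating. We ask which equilibrium the network chooses in that case.

Two answers suggest themselves. The input reaches the integrators through the transposed system matrix and has no component along the set of equilibria, so it might cause no motion along this set. Alternatively, the state might diffuse over the whole set, as it would if every neuron had its own noise source. Both answers are wrong. Rare fluctuations drive a weakly active integrator to zero, the limiter removes the negative excursion, and a small displacement remains. These displacements accumulate along a deterministic path.

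Noise-induced drift along a set of minimizers has been studied closely in machine learning [5]–[7]. There it is caused by variations in the curvature of the loss, and it vanishes for linear least squares. In the present network it is caused by the limiters alone.

Our contributions are as follows. For every noise intensity, we prove that the network has a unique stationary distribution, and we bound the covariance of the state independently of time, dimension and system matrix. We then locate the stationary distribution for small noise by a linear program and identify its Gaussian fluctuations. Finally, we describe the transient with an error bound that is uniform in time. When the linear program has several solutions, which cannot happen in general position, we prove concentration near its solution set but do not determine how the tie is broken.

Section II collects the tools, and Section III states the model and the results. Section IV contains the proofs. Sections V and VI give the applications and discuss related work, and Section VII concludes.

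## II. Background

### A. Non-Negative Least Squares

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a^\pm=\max\{\pm a,0\}$ entry-wise. Let $A\in\mathbb R^{M\times N}$ have rank $R$ and put $G=A^TA$. Let $\mu$ be the smallest non-zero eigenvalue of $G$, and let $\Pi$ be the orthogonal projection onto the row span of $A$. Throughout, we assume:

**(A1)** No non-zero $x\ge0$ satisfies $Ax=0$.

Equivalently, the row span meets the open positive orthant. This holds for every non-negative matrix without zero columns. The minimizers of $\frac12\|Ax-b\|^2$ over $x\geq0$ then form a compact polytope

$$\mathcal X=\{x\ge0:\ Ax=\hat b\},\tag{1}$$

where $\hat b$ is the projection of $b$ onto the cone generated by the columns. We say that $A$ is in *general position* if any $R$ of its columns are linearly independent. The random matrices of [1] have this property almost surely.

Hoffman's theorem [8] provides a constant $H$, depending only on $A$, such that

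$$\operatorname{dist}\big(z,\{x:Ax=c,\ x\ge l\}\big)\le H\big(\|Az-c\|+\|(l-z)^+\|_1\big)\tag{2}$$

for all $z$, $c$ and $l$ for which the set is non-empty.

### B. Sweeping Processes and Gaussian Concentration

Let $\mathcal C_\tau$, $0\le\tau\le r$, be non-empty closed convex sets that are $\kappa$-Lipschitz in $\tau$ for the Hausdorff distance. By Moreau's theorem [9], every point of $\mathcal C_0$ is the start of a unique $\kappa$-Lipschitz curve $\gamma$ with $\gamma(\tau)\in\mathcal C_\tau$ and, for almost every $\tau$,

$$\langle\gamma'(\tau),z-\gamma(\tau)\rangle\ge0\quad\text{for all }z\in\mathcal C_\tau .\tag{3}$$

This *sweeping process* describes a point that moves only when the boundary pushes it.

We also use two Gaussian inequalities [10, Thms. 5.5 and 5.8]. If $Y$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\mathrm E\,e^{\lambda(Y-\mathrm EY)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$. If $Y$ is the supremum of a continuous centered Gaussian process on a compact interval, with variances at most $\nu$, then $\mathrm P(Y\ge\mathrm EY+a)\le e^{-a^2/(2\nu)}$ for $a\ge0$.

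## III. System Model

In the network of [1], the integrators receive $\tilde x=A^Tu-Gx$, where $u$ is the input. The state obeys $\dot x_i=\tilde x_i$ if $x_i>0$, and $\dot x_i=\tilde x_i^+$ if $x_i=0$. For $x(0)\ge0$ and $f(t)=A^T\int_0^tu\,ds$, the integrated form is

$$x(t)=x(0)+f(t)-\int_0^tGx\,ds+L(t),\qquad x\ge0,\qquad\int x_i\,dL_i=0 .\tag{4}$$

Here $L_i$ is continuous and non-decreasing, with $L_i(0)=0$. It records what the $i$-th limiter has added.

Equation (4) is a Skorokhod problem [11] and makes sense for every continuous $f$ with $f(0)=0$. The one-dimensional reflection map $\phi\mapsto\phi+\max_{s\le\cdot}\phi(s)^-$ is Lipschitz in the supremum norm. Picard iteration and Gronwall's inequality therefore give a unique solution, and any two solutions satisfy

$$\sup_{[0,t]}\big(\|x-x'\|+\|L-L'\|_1\big)\le C_t\Big(\|x(0)-x'(0)\|+\sup_{[0,t]}\|f-f'\|\Big).\tag{5}$$

We apply the input $u=b+\sigma B\dot W$, where $W$ is a standard Brownian motion. That is,

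$$f(t)=A^T\big(bt+\sigma BW(t)\big).$$

By (5), this model is the limit of the original network under increasingly broadband inputs. We assume:

**(A2)** The range of $B$ contains the range of $A$.

Without limiters, the state would fluctuate with limiting covariance $\frac12\sigma^2\Gamma$, where

$$\Gamma=2\int_0^\infty e^{-Gt}A^TBB^TAe^{-Gt}\,dt .$$

Define the weights $w_i=\sqrt{\Gamma_{ii}}$, which are positive by (A1) and (A2). Two cases are of particular interest.

- *Sensor noise*, $B=I$. Then $\Gamma=\Pi$, so the $w_i^2$ are the leverage scores of the columns.
- *Stimulus noise*, $B=A$. Then $\Gamma=G$, so the $w_i$ are the column norms.

We shrink the polytope by raising all of its lower bounds:

$$\mathcal X_\tau=\{x\in\mathcal X:\ x\ge\tau w\},\qquad r=\max_{x\in\mathcal X}\ \min_i\frac{x_i}{w_i}.\tag{6}$$

The points of $\mathcal X_r$ are called *centers*. If there is only one, we denote it by $x^\circ$. By (2), the sets $\mathcal X_\tau$, $0\le\tau\le r$, are $\kappa$-Lipschitz in $\tau$ with $\kappa=H\|w\|_1$.

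The first result holds at every noise level.

**Theorem 1.** *Let $\sigma>0$.*

*(a) Two trajectories with the same input satisfy $\|x(t)-x'(t)\|\to0$ almost surely. There is a unique stationary distribution $\pi_\sigma$. From every initial state, the law of $x(t)$ converges to $\pi_\sigma$, and $\frac1t\int_0^tx\,ds$ converges almost surely to its mean $\bar x_\sigma$.*

*(b) For every deterministic initial state and every $t$, and also under $\pi_\sigma$,*

$$\operatorname{Cov}[x(t)]\preceq\tfrac12\sigma^2\|B\|^2I .$$

The other results concern small $\sigma$. We put

$$\varepsilon=\sigma\sqrt{\log(1/\sigma)} .$$

From here on, $C$ denotes constants that depend only on $A$, $B$, $b$ and, where relevant, a deterministic initial state. Estimates containing $C$ are asserted for all sufficiently small $\sigma$. We write $\mathcal W_1$ for the Wasserstein distance of order one.

**Theorem 2.**

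*(a) If $r>0$, then $\operatorname{dist}(\bar x_\sigma,\mathcal X_r)\le C\varepsilon^2$. If the center is also unique, then*

$$\mathcal W_1\big(\pi_\sigma,\ \mathcal N(x^\circ,\tfrac12\sigma^2\Gamma)\big)\le C\sigma^2\log(1/\sigma).$$

*(b) If $r=0$, then $\mathcal X_r=\mathcal X$, and $\mathrm E\operatorname{dist}(x,\mathcal X)^2\le C\sigma^2$ under $\pi_\sigma$.*

*(c) If $A$ is in general position, the center is unique for every $b$, and $x^\circ-rw$ has at most $R-1$ non-zero entries.*

For $B=I$, part (a) gives fluctuations with limiting covariance $\frac12\sigma^2\Pi$. The constant in Theorem 1(b) is therefore optimal.

To describe the transient, let $x_e\in\mathcal X$ be the limit of the noiseless network started at $x(0)$. Let $\gamma$ be the sweeping process of the sets $\mathcal X_\tau$ with $\gamma(0)=x_e$.

**Theorem 3.** *Let $r>0$. For all $t\ge1/\sigma$ with $\sigma\sqrt{\log t}\le r-3\varepsilon$,*

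$$\mathrm E\,\big\|x(t)-\gamma\big(\sigma\sqrt{\log t}\,\big)\big\|^2\le C\varepsilon .\tag{7}$$

*If the center is unique and we set $\gamma(\tau)=x^\circ$ for $\tau\ge r$, then (7) holds for all $t\ge1/\sigma$. Moreover, for $0\le\tau\le r$,*

$$\min_i\frac{\gamma_i(\tau)}{w_i}=\max\Big\{\tau,\ \min_i\frac{[x_e]_i}{w_i}\Big\}.\tag{8}$$

Thus, unless $x_e$ is already a center, settling at a unique center takes time $\exp\big((r^2+o(1))/\sigma^2\big)$.

## IV. Convergence Analysis

We first treat the noiseless network and the geometry of the centers. Sections IV-B and IV-C prove Theorem 1. In Section IV-D we bound the activity of the limiters from above and from below. Comparing the two bounds gives Theorem 2(a) in Section IV-E and Theorem 3 in Section IV-F.

### A. Equilibrium Points

Consider two solutions of (4) with $f-f'=A^T\int_0^\cdot v\,ds$. Their difference $e=x-x'$ has locally bounded variation, and

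$$\langle e,dL-dL'\rangle=-\langle x',dL\rangle-\langle x,dL'\rangle\le0.$$

Hence, for $s\le t$,

$$\|e(t)\|^2-\|e(s)\|^2\le\int_s^t\big(-2\|Ae\|^2+2\langle Ae,v\rangle\big)\,dt'\le\frac12\int_s^t\|v\|^2\,dt' .\tag{9}$$

In particular, trajectories with the same input never move apart.

Let $x^0$ be a noiseless trajectory. By the optimality conditions, every $p\in\mathcal X$ is a constant noiseless trajectory. Apply (9) with $p$ the projection of $x^0(s)$ onto $\mathcal X$. By (2), the function $\phi=\operatorname{dist}(x^0,\mathcal X)^2$ satisfies $\phi(t)\le\phi(s)-2H^{-2}\int_s^t\phi$, so it decays exponentially. The same comparison gives $\|x^0(t)-x^0(s)\|\le2\sqrt{\phi(s)}$. Therefore $x^0$ has a limit $x_e\in\mathcal X$, and

$$\|x^0(t)-x_e\|\le2e^{-t/H^2}\operatorname{dist}(x(0),\mathcal X).\tag{10}$$

We now prove Theorem 2(c). Let $x$ be a center and put $J=\{i:x_i>rw_i\}$. Suppose that $|J|\ge R$. Then the columns in $J$ span the range of $A$, so some $v$ supported on $J$ satisfies $Av=Aw$. For small $\delta>0$, the point $x+\delta(w-v)$ lies in $\mathcal X_{r+\delta}$, which contradicts the definition of $r$. Hence $|J|\le R-1$.

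Applying this to the midpoint of two centers shows that their difference is a kernel vector with at most $R-1$ non-zero entries. By general position, it is zero.

### B. Stationary Distribution

Let $x$ be a noisy and $x^0$ a noiseless trajectory. Itô's formula, with the sign of the limiter terms as in (9), gives

$$\Big[\mathrm E\|x-x^0\|^2\Big]_s^t\le-2\int_s^t\mathrm E\|A(x-x^0)\|^2\,dt'+\sigma^2\|A^TB\|_F^2\,(t-s).\tag{11}$$

Take $x^0\equiv p\in\mathcal X$. By (2), we have $\|x-p\|\le H\|A(x-p)\|+\operatorname{diam}\mathcal X$. Hence (11) implies $\sup_t\mathrm E\|x(t)\|^2<\infty$, uniformly for bounded $\sigma$. The process is Feller by (9). The Krylov–Bogolyubov argument thus gives a stationary distribution, which obeys the same moment bound.

Under this distribution, (11) gives $2\,\mathrm E\|A(x-p)\|^2\le\sigma^2\|A^TB\|_F^2$. Once uniqueness is established, this and (2) prove Theorem 2(b).

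To show that trajectories merge, we use that the noise occasionally cancels the signal. Fix $\delta,\varrho>0$. For $f=0$, we have $\mathcal X=\{0\}$ by (A1). By (10), there is then a time $T_0$ at which every trajectory started in the ball of radius $\varrho$ has norm at most $\delta$.

By (A2), we can write $f(t)=A^TB(vt+\sigma W(t))$ for some vector $v$. With positive probability, $f$ is so small on $[0,T_0]$ that, by (5), all these trajectories have norm at most $2\delta$ at time $T_0$. The corresponding events for the intervals $[kT_0,(k+1)T_0]$ all have the same probability, and each is independent of the past.

Take two trajectories with deterministic initial states. Put $S=\|x\|^2+\|x'\|^2$ and $C_0=\sup_t\mathrm ES(t)$. By Fatou's lemma and Markov's inequality, with probability at least $1-C_0/\varrho^2$ we have $S(kT_0)\le\varrho^2$ for infinitely many $k$. Almost surely on this event, the conditional Borel–Cantelli lemma gives a time at which $\|x-x'\|\le4\delta$. By (9), this inequality persists. Since $\delta$ and $\varrho$ are arbitrary, $\|x(t)-x'(t)\|\to0$ almost surely.

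It follows that the stationary distribution is unique, and hence ergodic. Coupling with a stationary trajectory gives convergence in $\mathcal W_1$ by dominated convergence, and convergence of the time averages by Birkhoff's theorem. This proves Theorem 1(a).

### C. Concentration

Fix $t$ and a deterministic initial state. Replace $W$ by its polygonal interpolation $W^n$ on $n$ equal subintervals of $[0,t]$. This is a linear function of a standard Gaussian vector $z$, with $\int_0^t\|\dot W^n\|^2=\|z\|^2$.

By (9), the resulting state $x^n(t)$ is a Lipschitz function of $z$ with constant $\sigma\|B\|/\sqrt2$. By (5), $x^n(t)\to x(t)$ in $L^1$. Gaussian concentration and Fatou's lemma give, for every 1-Lipschitz function $\varphi$,

$$\mathrm E\exp\big(\lambda[\varphi(x(t))-\mathrm E\varphi(x(t))]\big)\le\exp\big(\lambda^2\sigma^2\|B\|^2/4\big).\tag{12}$$

Letting $t\to\infty$ extends (12) to $\pi_\sigma$. Expanding at $\lambda=0$ for linear $\varphi$ proves Theorem 1(b).

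With $\varphi=\|\cdot\|$, we also obtain, for deterministic or stationary initial states and $q\ge1$,

$$\sup_t\big(\mathrm E\|x(t)\|^q\big)^{1/q}\le C(1+\sigma\sqrt q).\tag{13}$$

### D. Activity of the Limiters

For the rest of Section IV, let $r>0$ and fix a center $p$. Since $p>0$, optimality gives $A^Tb=Gp$. In this subsection, the initial state may be deterministic or stationary. We study

$$\Lambda(t)=\mathrm E\|L(t)\|_1 .$$

**Upper bound.** Let $\xi$ be the linear response to the noise:

$$d\xi=-G\xi\,dt+\sigma A^TB\,dW,\qquad\xi(0)=0 .$$

The process $y=x-\xi$ satisfies $dy=-G(y-p)\,dt+dL$. Let $g(t)$ be any Lipschitz curve in $\mathcal X$. Since $Gg=Gp$ and $\langle x,dL\rangle=0$, we have

$$\tfrac12\,d\|y-g\|^2=-\|A(y-g)\|^2dt-\langle g+\xi,dL\rangle-\langle y-g,dg\rangle .\tag{14}$$

Let $F_k(\theta)$ be the event that $-\xi_i(t)\ge\theta w_i-\sigma^2$ for some $i$ and some $t\in[k,k+1]$. Also put

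$$Z_k=\Big(1+\sup_{[k,k+1]}\|\xi\|\Big)\,\|L(k+1)-L(k)\|_1 .$$

The Appendix shows that, uniformly in $k$ and $0\le\theta\le r+1$,

$$\mathrm P(F_k(\theta))\le C\sigma^{-2}e^{-\theta^2/\sigma^2},\qquad\big(\mathrm EZ_k^{1/\sigma^2}\big)^{\sigma^2}\le C .\tag{15}$$

Taking $g\equiv p$ in (14) gives $\int_0^n\langle p+\xi,dL\rangle\le\frac12\|x(0)-p\|^2$. Since $p\ge rw$, it follows that

$$\sigma^2\|L(n)\|_1\le\tfrac12\|x(0)-p\|^2+\sum_i\int_0^n(\sigma^2-p_i-\xi_i)^+dL_i\le\tfrac12\|x(0)-p\|^2+\sum_{k<n}Z_k1_{F_k(r)} .$$

By Hölder's inequality and (15),

$$\mathrm E[Z_k1_{F_k(r)}]\le C\,\mathrm P(F_k(r))^{1-\sigma^2}\le C\sigma^{-2}e^{-r^2/\sigma^2}.$$

Hence, for all $t\ge0$,

$$\Lambda(t)\le C\sigma^{-4}\big(1+te^{-r^2/\sigma^2}\big).\tag{16}$$

**Lower bound.** We next show that a state far from $\mathcal X_\theta$ forces the limiters to act. Choose the window length $T=2\mu^{-1}\log(1/\sigma)$, so that $\|e^{-GT}\Pi\|\le\sigma^2$. Put $\Delta(t)=\Lambda(t+T)-\Lambda(t)$. Variation of constants gives

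$$x(t+T)=m(t)+\eta+\zeta,\qquad m(t)=p+e^{-GT}(x(t)-p).\tag{17}$$

Here $\eta$ is centered Gaussian and independent of $x(t)$, with covariance $\frac12\sigma^2(\Gamma-e^{-GT}\Gamma e^{-GT})$. The remainder $\zeta=\int_t^{t+T}e^{-G(t+T-s)}dL(s)$ satisfies $\mathrm E\|\zeta\|\le\Delta(t)$.

Define $\psi_i(a)=\mathrm E(a+\eta_i)^-$. Since $x_i(t+T)\ge0$, we have $(m_i+\eta_i)^-\le\|\zeta\|$. By independence,

$$\mathrm E\,\psi_i(m_i(t))\le\Delta(t).$$

The Appendix shows that, for all real $a$ and $0\le\theta\le r$,

$$(\theta w_i-a)^+\le C\sigma^{-3}e^{\theta^2/\sigma^2}\psi_i(a).\tag{18}$$

Furthermore, $\|Am(t)-\hat b\|\le\sigma^2\|A\|\,\|x(t)-p\|$. Combining these facts with (2) gives

$$\mathrm E\operatorname{dist}(m(t),\mathcal X_\theta)\le C\sigma^2+C\sigma^{-3}e^{\theta^2/\sigma^2}\Delta(t),\qquad0\le\theta\le r .\tag{19}$$

### E. Selection of the Center

Start the network in $\pi_\sigma$. Then $L$ has stationary increments, so $\Lambda$ is linear in $t$. Dividing (16) by $t$ and letting $t\to\infty$ gives

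$$\Delta(0)\le C\sigma^{-4}Te^{-r^2/\sigma^2}.$$

In (19), choose $\theta^2=r^2-10\varepsilon^2$, so that $e^{\theta^2/\sigma^2}=\sigma^{10}e^{r^2/\sigma^2}$. The right-hand side is at most $C\sigma^2+C\sigma^3T\le C\sigma^2$. Since $r-\theta\le10\varepsilon^2/r$ and the sets $\mathcal X_\tau$ are Lipschitz in $\tau$,

$$\mathrm E\operatorname{dist}(m(0),\mathcal X_r)\le C\varepsilon^2 .\tag{20}$$

By (17), $\bar x_\sigma=\mathrm Em(0)+\mathrm E\zeta$, and $\mathrm E\|\zeta\|$ is exponentially small. The distance to $\mathcal X_r$ is a convex function, so (20) proves the first claim of Theorem 2(a).

If the center is unique, (17) and (20) give $\mathrm E\|x(T)-x^\circ-\eta\|\le C\varepsilon^2$, where $x(T)$ has law $\pi_\sigma$. Since $\Gamma=\Pi\Gamma\Pi$, we have $\|e^{-GT}\Gamma e^{-GT}\|\le\sigma^4\|\Gamma\|$. Adding to $\eta$ an independent Gaussian vector of mean norm $O(\sigma^3)$ therefore produces the law $\mathcal N(0,\frac12\sigma^2\Gamma)$. This completes the proof of Theorem 2.

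### F. Path to the Center

Now let the initial state be deterministic. Write $t_\tau=e^{\tau^2/\sigma^2}$, with inverse $\tau(t)=\sigma\sqrt{\log t}$. Note that $t_\varepsilon=1/\sigma$.

**The state stays close to the shrinking polytope.** We claim that

$$\int_\varepsilon^r\mathrm E\operatorname{dist}\big(y(t_\tau),\mathcal X_\tau\big)\,d\tau\le C\varepsilon .\tag{21}$$

The integrand is bounded, so the interval $[\varepsilon,3\varepsilon]$ contributes at most $C\varepsilon$. For $\tau\ge3\varepsilon$, choose $\theta^2=\tau^2-9\varepsilon^2$. Then $\tau-\theta\le3\varepsilon$ and $e^{\theta^2/\sigma^2}=\sigma^9t_\tau$. Apply (17) and (19) at time $t_\tau-T$. Since $\mathrm E\|\eta\|+\mathrm E\|\xi(t_\tau)\|\le C\sigma$, we obtain

$$\mathrm E\operatorname{dist}\big(y(t_\tau),\mathcal X_\tau\big)\le C\varepsilon+C\sigma^6\,t_\tau\,\Delta(t_\tau-T).$$

In this range, $t\,d\tau=\frac{\sigma^2}{2\tau}dt\le\sigma\,dt$. By (16), the integral of the last term is at most

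$$C\sigma^7\int_T^{t_r}\Delta(t-T)\,dt\le C\sigma^7T\Lambda(t_r)\le C\sigma^3T .$$

This proves (21).

**Comparison with the sweeping process.** Let $\mathcal E$ be the event that none of the events $F_k(\tau(k)+3\varepsilon)$, $1\le k\le t_r$, occurs. By (15),

$$\mathrm P(\mathcal E^c)\le C\sigma^7\sum_{1\le k\le t_r}\frac1k\le C\sigma^5 .$$

For $\varepsilon\le\tau(t)\le r-3\varepsilon$, we use (14) with $g(t)=\gamma(\tau(t)+3\varepsilon)$. On $\mathcal E$ we have $g+\xi\ge0$, so the limiter term in (14) is non-positive.

For the last term of (14), let $z$ be the projection of $y$ onto $\mathcal X_{\tau+3\varepsilon}$. By (3), with $\gamma'$ evaluated at $\tau+3\varepsilon$,

$$-\langle y-g,\gamma'\rangle\le-\langle y-z,\gamma'\rangle\le\kappa\big(\operatorname{dist}(y,\mathcal X_\tau)+3\kappa\varepsilon\big).$$

Consequently, on $\mathcal E$ and throughout this time range,

$$\|y(t)-g(t)\|^2\le\|y(1/\sigma)-\gamma(4\varepsilon)\|^2+2\kappa\int_\varepsilon^r\operatorname{dist}\big(y(t_\tau),\mathcal X_\tau\big)d\tau+6\kappa^2r\varepsilon .\tag{22}$$

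Let $x^0$ be the noiseless trajectory from the same initial state. By (11), $\mathrm E\|x(1/\sigma)-x^0(1/\sigma)\|^2\le C\sigma$. By (10), $x^0(1/\sigma)$ is exponentially close to $x_e$. Also, $\mathrm E\|\xi(t)\|^2\le C\sigma^2$ and $\|\gamma(4\varepsilon)-x_e\|\le4\kappa\varepsilon$. The first term on the right of (22) thus has expectation at most $C\varepsilon$, and by (21) so has the second.

The event $\mathcal E^c$ contributes at most $C\sigma^{5/2}$ to $\mathrm E\|y(t)-g(t)\|^2$, by (13) and the Cauchy–Schwarz inequality. Since $x=y+\xi$ and $\|g(t)-\gamma(\tau(t))\|\le3\kappa\varepsilon$, this proves (7).

**Later times.** Suppose the center is unique, and let $x'$ be a stationary trajectory driven by the same noise. Theorems 1(b) and 2(a) give $\mathrm E\|x'(t)-x^\circ\|^2\le C\sigma^2$ for all $t$. By (7), $\mathrm E\|x-x'\|^2\le C\varepsilon$ at time $t_{r-3\varepsilon}$. By (9), this bound holds at all later times. At those times also $\|\gamma(\tau(t))-x^\circ\|\le3\kappa\varepsilon$, so (7) holds for all $t\ge1/\sigma$.

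It remains to prove (8). The function $h(\tau)=\min_i\gamma_i(\tau)/w_i-\tau$ is Lipschitz and non-negative. At almost every $\tau$ with $h(\tau)>0$, the point $z=\gamma-\delta\gamma'$ lies in $\mathcal X_\tau$ for small $\delta>0$, because $A\gamma'=0$. Then (3) forces $\gamma'=0$. Thus $h'=-1$ almost everywhere on $\{h>0\}$, which gives $h(\tau)=(h(0)-\tau)^+$. This is (8), and Theorem 3 is proved.

## V. Application: Olfactory Mixture Decomposition

### A. Model Description

In the olfactory interpretation of [1], the columns of $A$ are non-negative odor patterns of unit norm, and the state estimates their concentrations. We allow more patterns than receptor types. Suppose that the concentrations fluctuate independently around a mean $x_0$, so that $u=A(x_0+\sigma\dot W)$. This is the case $B=A$, for which $w=\mathbf 1$.

Call $s\ge0$ *identifiable* if it is the only non-negative solution of $Ax=As$. These are exactly the signals that the noiseless network recovers from every initial state. Sufficient conditions in terms of sparsity are given in [2], [4]. We consider

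$$x_0=s+\beta w,\qquad s\text{ identifiable},\quad\beta\ge0,\tag{23}$$

that is, a sparse mixture on top of a flat background of unknown strength.

### B. Recovery

If $R<N$ and $\beta>0$, then $x_0$ lies in the relative interior of a polytope of equilibria of dimension $N-R$. It is therefore not attractive for the noiseless network.

For the noisy network, observe that

$$\mathcal X_\beta=\beta w+\{z\ge0:Az=As\}=\{x_0\}.$$

Since $r\ge\beta$, the non-empty set $\mathcal X_r$ is contained in $\mathcal X_\beta$. Hence $x_0$ is the unique center. By Theorems 1 and 2, from every initial state and almost surely,

$$\Big\|\lim_{t\to\infty}\frac1t\int_0^tx\,dt'-x_0\Big\|\le\begin{cases}C\sigma^2\log(1/\sigma),&\beta>0,\\ C\sigma,&\beta=0.\end{cases}\tag{24}$$

Conversely, if $x_0$ is the unique center for the input $Ax_0$, then $x_0-rw$ is identifiable by the same identity. So (23) describes exactly the signals that are their own unique center. The argument holds for every admissible $B$, with its weights $w$.

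Weak noise thus enlarges the class of recoverable signals. The network needs no knowledge of $\beta$ and no change to its connections.

## VI. Application: Non-Negative Sparse Approximation

### A. Model Description

Our second application is deconvolution on a circle of $N>2K+1$ points. Let $A$ be convolution with the Fejér kernel,

$$A_{jk}=\frac1N\sum_{|l|\le K}\Big(1-\frac{|l|}{K+1}\Big)e^{2\pi\mathrm il(j-k)/N}\ \ge0 .$$

Then $R=2K+1$, $\|A\|=1$ and $A\mathbf 1=\mathbf 1$. The projection $\Pi$ is the ideal low-pass filter. We take sensor noise, $B=I$, so that all weights equal $\sqrt{(2K+1)/N}$.

Every $s\ge0$ whose support $\mathcal S$ has at most $K$ points is identifiable, by the following classical argument. The vector with entries $\prod_{k\in\mathcal S}\big(1-\cos\frac{2\pi(j-k)}N\big)$ lies in the row span, is non-negative, and vanishes exactly on $\mathcal S$. Every non-negative solution of $Ax=As$ is therefore supported on $\mathcal S$. It equals $s$, because any $2K+1$ columns are independent by Vandermonde's formula.

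### B. Constant and Noisy Input

Let $x_0=s+\beta\mathbf 1$ with $\beta\ge\|s\|>0$, put $b=Ax_0$, and start the network at rest. Without noise or limiters, the trajectory is

$$x^0(t)=\beta(1-e^{-t})\mathbf 1+(I-e^{-Gt})s .$$

The second term has norm at most $(1-e^{-t})\|s\|$. The trajectory is therefore non-negative and solves (4) with $L=0$. Its limit is the blurred signal

$$x_e=\beta\mathbf 1+\Pi s .$$

For a single unit spike, the squared error is $1-(2K+1)/N$, which is close to one on a fine grid.

With sensor noise, Theorem 3 shows that the state first approaches the same blurred signal and then moves along $\gamma$ to $x_0$. Its long-run average satisfies (24). The noise thus restores all frequencies above $K$, although neither the signal input nor the noise input contains any of them.

This recovery is slow. Here $r^2=\beta^2N/(2K+1)$, and the settling time is $\exp((r^2+o(1))/\sigma^2)$.

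### C. Relation to Existing Work

The estimator (6) is itself classical. For Fourier measurements, it is the grid version of Pisarenko's decomposition into spectral lines and a white floor [12], whose linear programming form was studied by Lang and McClellan [13]. Moving the faces of a polytope inward until it is about to vanish is also the construction of the least core in game theory [14]. What is new here, to our knowledge, is that an NNLS network computes this point by itself under input noise.

The closest dynamical results concern gradient descent with label noise. Blanc et al. [5], Li, Wang and Arora [6], and Shalova, Schlichting and Peletier [7] describe a drift along a smooth manifold of minimizers that decreases the trace of the Hessian on a polynomial time scale. In our problem the Hessian is constant, the drift comes from the boundary, and the time scale is exponential.

Non-negativity can also be imposed by a quadratic parametrization. Label noise then leads to a Lasso solution [15], and small initialization likewise favors sparsity [16]. Limited integrators behave in the opposite way: whenever a strictly positive solution exists, they select one. Mertikopoulos and Staudigl [17] analyze constrained gradient-like flows with noisy input, including concentration near interior minimizers and convergence to sharp ones. Theorems 2 and 3 address the selection within a continuum of minimizers.

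Time scales of the form $e^{c/\sigma^2}$ are familiar from Freidlin–Wentzell theory [18], which our proofs do not use. The degeneracy of the noise is essential. With independent noise at each integrator, the stationary density would be proportional to $\exp(-\|Ax-b\|^2/\sigma^2)$ on the orthant, which is constant along $\mathcal X$.

The idea behind Section IV-C is due to Djellout, Guillin and Wu [19] and, for reflected diffusions, to Pal and Sarantsev [20]. For a drift that is merely monotone, the constant in [20] grows linearly with the time horizon. Ours is uniform in time because the noise enters through $A^T$ and is absorbed by the dissipation in (9).

Finally, [1, Sec. VI-A] argues that the strict Lyapunov inequality survives rank deficiency when $A>0$. This fails for displacements in the kernel of $A$, and no equilibrium is attractive when $\mathcal X$ has more than one point. Convergence still holds by (10), and Theorem 1 shows that input noise restores a unique long-run behavior.

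## VII. Conclusion

We studied the discontinuous NNLS network under an input that fluctuates in time. At every noise level, the network forgets its initial state and stays concentrated around its mean. For weak noise, it drifts along a sweeping process to the equilibrium that maximizes the smallest weighted activity. This determines the small-noise limit for every input whenever the matrix is in general position. It also allows the network to recover sparse signals on an unknown background, a task for which its noiseless version has no attractive equilibrium.

The case of several centers is only partly resolved. We proved that the stationary distribution has width $O(\sigma)$ and lies near the set of centers. Whether its mean always converges as $\sigma\to0$, and to which center, remains open.

## Appendix: Derivation of the Gaussian Estimates

**First estimate in (15).** Divide $[k,k+1]$ into $\lceil\sigma^{-2}\rceil$ intervals of length at most $\sigma^2$. On such an interval $J$, with left endpoint $s$,

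$$\xi(t)-\xi(s)=-\int_s^tG\xi\,dt'+\sigma A^TB\big(W(t)-W(s)\big).$$

Since $\mathrm E\|\xi\|\le C\sigma$ and $\mathrm E\xi(s)=0$, it follows that $\mathrm E\sup_J(-\xi_i)\le C\sigma^2$. The variance of $\xi_i(t)$ is at most $\frac12\sigma^2w_i^2$. The inequality for Gaussian suprema gives

$$\mathrm P\Big(\sup_J(-\xi_i)\ge\theta w_i-\sigma^2\Big)\le\exp\Big(-\frac{((\theta-C\sigma^2)^+)^2}{\sigma^2}\Big)\le e^{2C\theta}e^{-\theta^2/\sigma^2}.$$

Summing over $J$ and $i$ proves the estimate.

**Second estimate in (15).** Put $\omega_k=\sup_{[k,k+1]}\|W-W(k)\|$. Comparing with the zero solution in (5), and applying Gronwall's inequality to $\xi$, we get

$$\|L(k+1)-L(k)\|_1\le C(1+\|x(k)\|+\sigma\omega_k),\qquad\sup_{[k,k+1]}\|\xi\|\le C(\|\xi(k)\|+\sigma\omega_k).$$

By (13) and Gaussian moment bounds, both right-hand sides have $L^q$ norm at most $C(1+\sigma\sqrt q)$. Take $q=2/\sigma^2$ and apply the Cauchy–Schwarz inequality.

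**Estimate (18).** The variance of $\eta_i$ lies between $\frac12\sigma^2w_i^2(1-C\sigma^4)$ and $\frac12\sigma^2w_i^2$. For $0\le\theta\le r$, the density of $-\eta_i$ on $[\theta w_i+\sigma^2,\theta w_i+2\sigma^2]$ is therefore at least $C^{-1}\sigma^{-1}e^{-\theta^2/\sigma^2}$. Hence

$$\psi_i(\theta w_i)\ge\sigma^2\,\mathrm P\big(\theta w_i+\sigma^2\le-\eta_i\le\theta w_i+2\sigma^2\big)\ge C^{-1}\sigma^3e^{-\theta^2/\sigma^2}.$$

The function $\psi_i$ is non-increasing, and $\psi_i(a)\ge a^-$ by Jensen's inequality. For $a<\theta w_i$, we conclude that

$$\theta w_i-a\le rw_i+a^-\le\Big(\frac{rw_i}{\psi_i(\theta w_i)}+1\Big)\psi_i(a),$$

which gives (18). For $a\ge\theta w_i$, the left-hand side of (18) is zero.
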